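# A Short Proof of the Convex Hull Theorem for Disjunctions on Cross-Sections of the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yıldız and Cornuéjols gave conditions under which one explicit inequality yields the closed convex hull of a two-term disjunction on a cross-section of the second-order cone. Provided that both terms are strictly feasible and neither contains the other, their theorem covers all disjunctions on ellipsoids and paraboloids, and a class of disjunctions on hyperboloids that includes splits. We give a short, self-contained proof of the full theorem, including the validity of the inequality. The proof completes a square along a line and checks the sign of one linear function at one point of that line. It uses neither strong conic duality nor a conic quadratic reformulation of the cut.

**Keywords:** Second-order cone, two-term disjunctions, disjunctive cuts, closed convex hull

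## 1 Introduction

We consider a cross-section

$$C:=\{x\in\mathbb L^n:\ a^\top x=1\}$$

of the second-order cone $\mathbb L^n:=\{x\in\mathbb R^n:\ \|(x_1;\ldots;x_{n-1})\|\le x_n\}$, together with two subsets

$$C_i:=\{x\in C:\ l_i^\top x\ge l_{i,0}\},\qquad i\in\{1,2\}.\tag{1}$$

Ellipsoids, paraboloids, and hyperboloids can all be written in the form $C$, and they arise as continuous relaxations of mixed-integer second-order cone programs. If integrality forces every feasible point into $C_1\cup C_2$, then any inequality valid for this union can be used as a cut. The best closed convex relaxation obtainable in this way is $\overline{\operatorname{conv}}(C_1\cup C_2)$.

Cuts from disjunctions go back to Balas [2]. For split disjunctions, closed-form hull descriptions were found by Dadush et al. [5] on ellipsoids, by Andersen and Jensen [1] on the cone itself, and by Modaresi et al. [7] on its cross-sections. Belotti et al. [3] treated more general disjunctions under disjointness and boundedness assumptions. Kılınç-Karzan and Yıldız [6] used conic duality to derive a family of convex inequalities for two-term disjunctions on the whole cone, an approach later extended to regular cones [11]. Yıldız and Cornuéjols [10, Theorem 3] proved that, under explicit conditions, a single inequality from this family describes $\overline{\operatorname{conv}}(C_1\cup C_2)$ within $C$. A different route, based on aggregating quadratic inequalities, was taken by Burer and Kılınç-Karzan [4] and by Modaresi and Vielma [8]. The eigenvalue analysis in [4] convexifies a cone first and then passes to a cross-section. It covers ellipsoids, paraboloids, and a subset of the hyperboloid cases of [10].

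Our purpose is to give a simpler proof of [10, Theorem 3], which appears below as Theorem 1 with the same hypotheses and conclusion. The original proof takes two results from [6]: the validity and convexity of the cut, and its equivalence on part of the cone to two conic quadratic inequalities. It then works inside the hyperplane $a^\top x=1$. There it needs a technical lemma, with a separate computation for each of three alternative hypotheses, followed by three constructions that place a point in the closed convex hull.

Two observations replace these steps. First, for a suitable direction $r$, the cut says that the line through $x$ parallel to $r$ meets the homogenization of $C_1$, and it says equally that this line meets the homogenization of $C_2$. Validity and convexity are then immediate. Second, one can decompose $x$ along this line even when the line leaves the hyperplane, and rescale afterwards. The three alternative hypotheses are needed only to check a single sign.

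Several ingredients come from earlier work. The direction $r$ and the two points into which we decompose $x$ are those used for homogeneous disjunctions in [10, Theorem 2]. Optimization along a line parallel to $r$ occurs as a dual problem at the end of the derivation of the cut in [6]; here that line is the starting point. The final rescaling is a standard homogenization argument (cf. [9, Sections 8 and 9]). No result of these works is assumed in our proof.

Section 2 sets up the cut. Section 3 proves the one lemma we need. Section 4 proves the theorem, deduces the three corollaries of [10], and gives two examples.

We write $\operatorname{conv}$, $\overline{\operatorname{conv}}$, $\operatorname{cone}$, $\operatorname{span}$, and $\operatorname{int}$ for convex hull, closed convex hull, conical hull, linear span, and interior. For $u\in\mathbb R^n$, let $\tilde u:=(u_1;\ldots;u_{n-1})$ and

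$$q(u):=u_n^2-\|\tilde u\|^2.$$

Thus $q(u)\ge0$ if and only if $u\in\mathbb L^n\cup-\mathbb L^n$. By the Cauchy–Schwarz inequality, $u^\top x\ge0$ for all $u,x\in\mathbb L^n$, and the inequality is strict if $u\ne0$ and $x\in\operatorname{int}\mathbb L^n$.

## 2 The Disjunction and Its Cut

We adopt the two standing assumptions and the normalization of [10, Section 4].

**Assumption 1.** *Neither of $C_1$ and $C_2$ contains the other.*

**Assumption 2.** *Both $C_1$ and $C_2$ meet $\operatorname{int}\mathbb L^n$.*

Put $h_i:=l_i-l_{i,0}a$, so that $C_i=\{x\in C: h_i^\top x\ge0\}$. If $h_i\in\mathbb L^n$, then $C_i=C$, contrary to Assumption 1. If $h_i\in-\mathbb L^n\setminus\{0\}$, then $h_i^\top x<0$ on $\operatorname{int}\mathbb L^n$, contrary to Assumption 2. Hence $q(h_i)<0$, and we may define

$$c_i:=\frac{h_i}{\sqrt{-q(h_i)}},\qquad Q_i:=\{x\in\mathbb L^n:\ c_i^\top x\ge0\}.\tag{2}$$

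Then $q(c_1)=q(c_2)=-1$ and $C_i=\{x\in Q_i: a^\top x=1\}$. Let

$$d:=c_1-c_2,\qquad r:=(\tilde d;-d_n),\qquad \mathcal N:=-q(d)=-q(r).$$

If $d$ or $-d$ were in $\mathbb L^n$, one of $C_1,C_2$ would contain the other. Therefore $\mathcal N>0$. Since $(c_1-c_2)^\top r=\mathcal N$ and $(c_1+c_2)^\top r=q(c_2)-q(c_1)=0$, we have

$$c_1^\top r=\frac{\mathcal N}{2}>0,\qquad c_2^\top r=-\frac{\mathcal N}{2}<0.\tag{3}$$

The cut of [6, 10] is the following inequality on $\mathbb L^n$:

$$-(c_1+c_2)^\top x\le\sqrt{\Delta(x)},\qquad\text{where }\ \Delta(x):=(d^\top x)^2+\mathcal N q(x).\tag{4}$$

## 3 Chords of the Second-Order Cone

The next lemma shows that $c_1$ and $c_2$ take the same set of values on every chord of $\mathbb L^n$ parallel to $r$. The cut asks that the largest of these values be nonnegative.

**Lemma 1.** *Let $x\in\mathbb L^n$ and $i\in\{1,2\}$. As $y$ ranges over the chord $\mathbb L^n\cap(x+\operatorname{span}\{r\})$, the values of $2c_i^\top y$ form the interval*

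$$I(x):=(c_1+c_2)^\top x+\left[-\sqrt{\Delta(x)},\ \sqrt{\Delta(x)}\right].$$

*In particular, $x$ satisfies (4) if and only if the line $x+\operatorname{span}\{r\}$ meets $Q_i$.*

*Proof.* Let $y=x+tr$. If $y\in-\mathbb L^n$, then $-tr=x-y\in\mathbb L^n$, and $q(r)<0$ forces $t=0$, so $y=x\in\mathbb L^n$. Hence $y\in\mathbb L^n$ if and only if $q(y)\ge0$.

Parametrize the line by $s:=d^\top x+\mathcal Nt$. Completing the square in $q(y)=q(x)-2t\,d^\top x-\mathcal Nt^2$ gives

$$\mathcal Nq(y)=\Delta(x)-s^2.$$

The chord therefore corresponds to $|s|\le\sqrt{\Delta(x)}$. By (3),

$$2c_1^\top y=(c_1+c_2)^\top x+s\qquad\text{and}\qquad 2c_2^\top y=(c_1+c_2)^\top x-s,$$

so both functions have range $I(x)$. Finally, (4) says that $\max I(x)\ge0$. $\square$

## 4 The Closed Convex Hull on a Cross-Section

### 4.1 The Main Result

For $j\in\{1,2\}$, consider the condition

$$
\begin{gathered}
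(a+\operatorname{cone}\{c_1,c_2\})\cap\mathbb L^n\ne\emptyset,\quad\text{or}\quad(-a+\operatorname{cone}\{c_1,c_2\})\cap\mathbb L^n\ne\emptyset,\\
\text{or}\quad(-a+\operatorname{cone}\{c_j\})\cap-\mathbb L^n\ne\emptyset.
\end{gathered}\tag{5}
$$

For $j=2$ and $j=1$, this is condition (11) and condition (12) of [10], respectively.

**Theorem 1** (Yıldız and Cornuéjols [10, Theorem 3])**.** *Let the sets $C_1,C_2$ in (1) satisfy Assumptions 1 and 2, and let $c_1,c_2,r$ be as in Section 2. Assume one of the following:*

*a) $a^\top r=0$;*

*b) $a^\top r>0$, and (5) holds with $j=2$;*

*c) $a^\top r<0$, and (5) holds with $j=1$.*

*Then*

$$\overline{\operatorname{conv}}(C_1\cup C_2)=\{x\in C:\ x\text{ satisfies (4)}\}.\tag{6}$$

*Proof.* Call the right-hand side $D$. It is closed by continuity, and Lemma 1 gives

$$D=C\cap(Q_1+\operatorname{span}\{r\})=C\cap(Q_2+\operatorname{span}\{r\}).$$

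Thus $D$ is convex and contains $C_1$ and $C_2$, so it contains $\overline{\operatorname{conv}}(C_1\cup C_2)$.

For the reverse inclusion, it suffices to consider $x\in D$ with $c_1^\top x<0$ and $c_2^\top x<0$. Exchanging the indices 1 and 2 preserves (4), reverses $r$, and turns c) into b). We may therefore assume a) or b).

*Decomposition.* By Lemma 1, the chord through $x$ meets $Q_i$. Because $c_i^\top x<0$, it contains a point $y^i=x+t_ir\in\mathbb L^n$ with $c_i^\top y^i=0$. In particular, $y^i\in Q_i$. By (3), we have $t_2<0<t_1$. Hence $x=\lambda y^1+(1-\lambda)y^2$ for some $0<\lambda<1$, and

$$a^\top y^1\ge a^\top x=1,\qquad c_1^\top y^2<c_1^\top x<0.$$

*Sign check.* We claim that $a^\top y^2\ge0$. In case a), $a^\top y^2=1$. In case b), the second alternative of (5) cannot hold, because every vector in $-a+\operatorname{cone}\{c_1,c_2\}$ has negative inner product with $x\in\mathbb L^n$. Each of the other two alternatives provides $\theta_1\ge0$ and $\theta_2\in\mathbb R$ with $a+\theta_1c_1+\theta_2c_2\in\mathbb L^n$. Then

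$$0\le(a+\theta_1c_1+\theta_2c_2)^\top y^2=a^\top y^2+\theta_1c_1^\top y^2\le a^\top y^2.$$

*Rescaling.* Fix $w\in C_2$ and let $\varepsilon>0$. The vectors $z^1:=\lambda y^1\in Q_1$ and $z^2:=(1-\lambda)y^2+\varepsilon w\in Q_2$ satisfy $a^\top z^i>0$, so $z^i/(a^\top z^i)\in C_i$. Their sum is $x+\varepsilon w$, so $a^\top z^1+a^\top z^2=1+\varepsilon$. Therefore

$$\frac{x+\varepsilon w}{1+\varepsilon}=\sum_{i=1}^2\frac{a^\top z^i}{1+\varepsilon}\cdot\frac{z^i}{a^\top z^i}\in\operatorname{conv}(C_1\cup C_2).$$

Letting $\varepsilon\to0$ gives $x\in\overline{\operatorname{conv}}(C_1\cup C_2)$. $\square$

**Remark 1.** When $a^\top r\ne0$, the proof in [10] uses the line through $x$ and $r/(a^\top r)$. The map $y\mapsto y/(a^\top y)$ sends our line into that one, but it need not preserve the order of points and may send one of them to infinity. The technical lemma and the subcases of [10] control these effects. Before projection, the order of $y^2,x,y^1$ can be read off from (3).

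For completeness, we deduce Corollaries 1–3 of [10]. The first covers ellipsoids and paraboloids, and the second covers splits.

**Corollary 1.** *Under Assumptions 1 and 2, (6) holds whenever $a\in\mathbb L^n$.*

*Proof.* The vector $a$ itself verifies the first alternative of (5). $\square$

**Corollary 2.** *Under Assumptions 1 and 2, (6) holds for every split disjunction $\pi^\top x\ge\pi_1\ \vee\ \pi^\top x\le\pi_0$ with $\pi_0<\pi_1$.*

*Proof.* Here $h_1+h_2=(\pi-\pi_1a)+(\pi_0a-\pi)=-(\pi_1-\pi_0)a$. Hence $0\in a+\operatorname{cone}\{c_1,c_2\}$, and the first alternative of (5) holds. $\square$

The conic quadratic form of the cut, which is an input to the original proof, also follows from Lemma 1.

**Corollary 3.** *Assume the hypotheses of Theorem 1, and assume that no $x\in C$ has both $c_1^\top x>0$ and $c_2^\top x>0$. Then*

$$\overline{\operatorname{conv}}(C_1\cup C_2)=\{x\in C:\ \mathcal Nx-2(c_1^\top x)r\in\mathbb L^n\}=\{x\in C:\ \mathcal Nx+2(c_2^\top x)r\in\mathbb L^n\}.$$

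*Proof.* Let $x\in C$. By (3), the two displayed vectors, divided by $\mathcal N$, are the unique points of $x+\operatorname{span}\{r\}$ at which $c_1$ and $c_2$ respectively vanish. By Lemma 1, each conic constraint therefore says that $0\in I(x)$. The interval $I(x)$ contains $2c_1^\top x$ and $2c_2^\top x$, one of which is nonpositive. So $0\in I(x)$ if and only if $\max I(x)\ge0$, which is (4). $\square$

### 4.2 Two Examples

We illustrate the role of $a^\top y^2$ by applying one disjunction to two cross-sections of $\mathbb L^3$. The disjunction is

$$x_1+x_2-x_3\ge0\quad\vee\quad-x_1+x_2-x_3\ge0.$$

Here $c_1=(1;1;-1)$, $c_2=(-1;1;-1)$, $r=(2;0;0)$, and $\mathcal N=4$. The cut reads $x_3-x_2\le\sqrt{x_3^2-x_2^2}$, which on $\mathbb L^3$ is equivalent to $x_2\ge0$. The point $\bar x:=(0;0;1)$ satisfies it and is the midpoint of $y^1=(1;0;1)$ and $y^2=(-1;0;1)$. In both examples $\bar x\in C$, and suitable positive multiples of $(\pm2;2;3)$ verify Assumptions 1 and 2.

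#### 4.2.1 A Paraboloid Where the Closure Is Needed

Let $a=(1;0;1)$, so that $a^\top y^2=0$. Corollary 1 gives $\overline{\operatorname{conv}}(C_1\cup C_2)=\{x\in C: x_2\ge0\}$, and this set contains $\bar x$. The only point of $C_1\cup C_2$ with $x_2=0$ is $y^1/2$, so $\bar x\notin\operatorname{conv}(C_1\cup C_2)$. The closure in (6) therefore cannot be omitted.

#### 4.2.2 A Hyperboloid Where the Sign Check Fails

Let $a=(2;1;1)$, so that $a^\top r>0$ and $a^\top y^2=-1$. The identities

$$x_1+5x_2-x_3=c_1^\top x+4x_2=3c_2^\top x+2a^\top x$$

show that $x_1+5x_2-x_3\ge0$ holds on both $C_1$ and $C_2$. The point $\bar x$ violates this inequality, so (6) fails. As was already shown by a different example in [10, Section 4.2.2], condition (5) cannot simply be dropped.
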